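\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Qin}{Q_{\mathrm{in}}}
\newcommand{\dom}{\operatorname{dom}}

\title{The Modes of a Deep Invertible Generator: One Bit per Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nock \textit{et al.} proved that the density of an invertible generator of
width $d$ and depth $L$ factors through $dL$ escorts of a deformed exponential
family. They argued that a family designed for the purpose yields $\Omega(dL)$
modes. Their argument does not cover the activations in use and comes with no
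upper bound. How many modes can such a generator have?

We answer this question for their own activation, the $\mu$-ReLU: the maximum
is $2^{(1+o(1))dL}$ as width and depth grow. For the activation of the Cauchy
family we find the exact growth factor per layer in every dimension. It is the
central binomial coefficient $\binom{d}{\lfloor d/2\rfloor}$. The lower bound
extends to Softplus and ELU. The main idea is that one layer can perform a
polynomial division, so that each divisor of a fixed polynomial starts a new
branch of modes. These modes may carry little mass. A second construction, with
about half the exponent, spreads almost all the mass over its modes. At width
one and with a uniform input, none of these activations gives more than two
modes at any depth.
\end{abstract}

\section{Introduction}

In their study of the $f$-GAN game, Nock, Cranko, Menon, Qu and Williamson
\cite{nock} compute the density of a generator made of $L$ invertible layers of
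width $d$. Each neuron contributes one escort of a deformed exponential family,
and the activation determines the signature $\chi$ of the family. With mode
collapse in mind, they ask whether this architecture can produce many modes,
and argue \cite[Section 5.6]{nock} that
\begin{equation}\label{eq:old}
\boxed{\text{number of modes}=\Omega(dL)\quad
\text{for a signature built for this purpose.}}
\end{equation}
They point out that this does not validate existing architectures. It leaves
open what happens for a fixed activation, such as the $\mu$-ReLU that they
introduce and train.

Depth is known to increase other measures of complexity exponentially, among
them linear regions \cite{montufar,serra}, oscillations \cite{telgarsky} and
Betti numbers \cite{bianchini}. Those constructions do not require
invertibility, and they fold coordinates separately. In \cite{montufar,serra},
a folding layer of $d$ neurons multiplies the count by at most $2^{2d/3}$. For
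invertible networks, a constant Jacobian determinant creates no modes
\cite{draxler}, and under Lipschitz constraints, mixtures with many arbitrary
centers require many parameters \cite{koehler}. The largest number of modes has
been studied for Gaussian mixtures \cite{amendola}. For the generators of
\cite{nock}, we know of no improvement on \eqref{eq:old} and of no upper bound.

\medskip\noindent\textbf{Our first contribution} is the exponent of the number
of modes, with its leading constant:
\begin{equation}\label{eq:new}
\boxed{\text{largest number of modes}=2^{(1+o(1))\,dL}\quad
\text{for the $\mu$-ReLU,}}
\end{equation}
as $\min(d,L)\to\infty$. The number of escorts is therefore, asymptotically,
the \emph{logarithm} of the number of modes. Each neuron imposes one quadratic
equation, so $2^{dL}$ is the count suggested by B\'ezout's theorem. That count
is over the complex numbers and includes both branches of every square root. We
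show that an invertible real network, which uses only one branch, attains its
exponent.

\medskip\noindent\textbf{Our second contribution} is exact in each dimension.
For the signature $\chi(z)=z^2$ of the Cauchy family, the largest number of
modes is $\binom{d}{\lfloor d/2\rfloor}^{L}$, up to a factor polynomial in $L$
for fixed $d$. The left tail of the $\mu$-ReLU is a rescaled Cauchy activation,
so this construction also gives the lower bound in \eqref{eq:new}.

\medskip\noindent\textbf{Our third contribution} concerns the reach of these
bounds:
\begin{itemize}
\item[(a)] Softplus and ELU obey the same lower bound, by a reduction to a
recent theorem of Bihan \cite{bihan} on sparse polynomial systems;
\item[(b)] $2^{\lfloor d/2\rfloor(L-2)}$ modes can share almost all the mass;
\item[(c)] at width one and with a uniform input, even \eqref{eq:old} fails for
all four activations.
\end{itemize}

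Section~\ref{sec:def} gives definitions and Section~\ref{sec:main} the main
bounds. Section~\ref{sec:cons} treats (a)--(c), and a last section concludes.
Proofs are in the Appendix.

\section{Definitions}\label{sec:def}

An activation $v$, defined on an open interval containing $0$, is
\emph{strongly admissible} \cite{nock} if it is $C^1$, bounded below, strictly
increasing and convex. Then $v'>0$, and a suitable affine image $w$ of $v$
solves $w'=\chi(w)$ for a nondecreasing function $\chi$, the \emph{signature}.
We consider four such activations:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}\hline\hline
Name & $v(z)$ & $\dom v$\\\hline
$\mu$-ReLU, $\mu\in[0,1)$ & $(z+\sqrt{z^2+4})/2$ & $\R$\\
Cauchy, $\chi(z)=z^2$ & $1/(1-z)$ & $(-\infty,1)$\\
Softplus & $\log(1+e^z)$ & $\R$\\
$(\gamma,\gamma)$-ELU & $e^z-1$ if $z\le0$, and $z$ otherwise & $\R$\\
\hline\hline
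\end{tabular}
\end{center}
The constants in \cite[Table 1]{nock}, including $\mu$ and $\gamma$, are affine
changes of argument and value. The weights absorb them, so we have normalized
them away.

As in the discussion of modes in \cite{nock}, the output layer is linear. A
\emph{generator} is thus a map $g(x)=\Gamma\phi_L(x)+\beta$, where
\[
\phi_0(x)=x,\qquad z_l(x)=W_l\phi_{l-1}(x)+b_l,\qquad \phi_l(x)=v(z_l(x))
\qquad(1\le l\le L).
\]
Here $v$ acts coordinatewise, and $\Gamma$ and the $W_l$ are invertible
$d\times d$ matrices. The input has density
$\Qin(x)\propto e^{-\kappa|x|^2/2}$ on $\X$. It is either \emph{uniform}
($\X=[-1,1]^d$, $\kappa=0$) or \emph{Gaussian} ($\X=\R^d$, $\kappa=1$). We
require $g$ to be defined on all of $\X$, so the Cauchy activation is always
used with the uniform input.

By the change of variables behind the factorization of \cite{nock}, the output
density at $g(x)$ is a constant multiple of
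\begin{equation}\label{eq:q}
q_g(x)=\frac{\Qin(x)}{\prod_{l=1}^L\prod_{i=1}^d v'(z_{l,i}(x))}.
\end{equation}
Since $g$ is a homeomorphism onto its image, we may count modes on $\X$.

\begin{definition}
A \emph{mode} of a continuous $q:\X\to(0,\infty)$ is a nonempty compact set
$S\subset\X$ with $\max_S q>\max_{\partial S}q$. The boundary is relative to
$\X$, and $\max\emptyset=0$. The ratio of the two maxima is the
\emph{contrast} of $S$. The \emph{mass} of $S$ is $\int_S\Qin$, the probability
that the output falls in $g(S)$. We let $M_v(d,L)$ be the supremum, over
generators, of the number of pairwise disjoint modes of $q_g$.
\end{definition}

Small balls around a strict local maximum are modes, so upper bounds on $M_v$
cover all strict local maxima, degenerate or not. Conversely, every mode
contains a local maximum, which for the uniform input may lie on the boundary
of the support. Statements that name no input hold for each input allowed for
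$v$.

\begin{remark}
The signature must be fixed for the question to have a finite answer. Let
$\log v'(z)=\sin z-z^2/2$ for $z\le-1$, and let $v'$ be constant on
$[-1,\infty)$. This $v$ is strongly admissible. With a Gaussian input and
$d=L=1$, the generator $g=v$ has $q_g(x)\propto e^{-\sin x}$ for $x\le-1$, and
hence infinitely many modes.
\end{remark}

\section{The number of modes of a deep generator}\label{sec:main}

The lower bound has two parts. We show that the number of zeros of a single
layer is a growth factor for the number of modes, and we construct a layer with
many zeros. We then give the upper bound. Throughout,
\[
N_d=\binom{d}{\lfloor d/2\rfloor}\ \ge\ \frac{2^d}{d+1}.
\]

\medskip\noindent\textbf{Limit layers} --- Modes persist under uniformly small
perturbations. We may therefore pass to limits of layers, as long as we keep
track of their factors in \eqref{eq:q}.

\begin{definition}
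Let $m,n\le d$, and let $T:\R^m\to\R^n$ and $\rho:\R^m\to(0,\infty)$ be
continuous. We call $T$ a \emph{limit layer} of $v$ with \emph{factor} $\rho$
if there are affine maps $A_j:\R^m\to\R^d$ and $B_j:\R^d\to\R^n$, and constants
$c_j>0$, such that uniformly on compact sets
\[
B_j\big(v(A_ju)\big)\to T(u),\qquad
c_j\prod_{i=1}^d v'\big((A_ju)_i\big)\to\rho(u).
\]
On each compact set, these expressions must be defined for large $j$. The limit
layer is \emph{flat} if $\rho\equiv1$.
\end{definition}

Composition with affine maps, on either side, preserves limit layers and
flatness.

\begin{lemma}\label{lem:layers}
Let $v$ be strongly admissible.
\begin{itemize}
\item[(i)] Suppose $v$ is smooth near $0$. For $z\in\R^d$, let $J_v(z)$ list
the Taylor coefficients of $t,\dots,t^d$ in $v(z_1t+\dots+z_dt^d)$. Then $J_v$
is a flat limit layer.
\item[(ii)] Suppose $v$ is $C^2$ near a point $a$ with $v''(a)>0$, and
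$k\le d/2$. Then $u\mapsto(u_1^2,\dots,u_k^2)$ is a flat limit layer on $\R^k$.
\item[(iii)] Limit layers of the Cauchy activation are limit layers of the
$\mu$-ReLU. Limit layers of $\exp$ are limit layers of Softplus and of ELU. The
factors are unchanged.
\end{itemize}
\end{lemma}
(Proof in Appendix~\ref{app:layers}.) Extracting derivatives of an activation
by finite differences is classical \cite{pinkus}. For $v=\exp$, the device in
(i) appears in the sparse systems of high multiplicity of Bihan, Dickenstein
and Forsg{\aa}rd \cite{bdf}.

\medskip\noindent\textbf{From zeros to modes} --- A zero of a $C^1$ map
$\R^k\to\R^k$ is \emph{regular} if the derivative there is invertible.

\begin{lemma}\label{lem:zeros}
Let $v$ and $k\ge1$ be as in Lemma~\ref{lem:layers}(ii). Let $F:\R^k\to\R^k$ be
a $C^1$ limit layer with $N\ge1$ regular zeros. Suppose that either
\begin{itemize}
\item[(a)] $\dom v=\R$, or
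\item[(b)] $F$ is flat and the input is uniform.
\end{itemize}
Then $M_v(d,L)\ge N^{L-2}$ for all $L\ge2$. In case (a), all these modes can be
given arbitrarily large contrast.
\end{lemma}
(Proof in Appendix~\ref{app:zeros}.) As in \cite{montufar}, composition
multiplies the numbers of preimages. This is compatible with invertibility: the
points that $F$ identifies remain distinct in the other $d-k$ directions, which
the network contracts strongly.

\medskip\noindent\textbf{A layer that divides polynomials} --- Squaring
coordinates yields only $2^{\lfloor d/2\rfloor}$ zeros. To do better, note that
for the Cauchy activation $J_v$ inverts a power series. Put
\[
P(t)=\prod_{a=1}^d(1-at),\qquad p_u(t)=1-u_1t-\dots-u_kt^k\quad(u\in\R^k).
\]

\begin{lemma}\label{lem:divide}
Let $1\le k<d$, and let $F(u)$ list the coefficients of $t^{d-k+1},\dots,t^d$
in the power series $P/p_u$. Then $F$ is a polynomial map and a flat limit
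layer of the Cauchy activation. It has exactly $\binom dk$ zeros, all regular.
\end{lemma}
(Proof in Appendix~\ref{app:divide}.) The zeros correspond to the divisors of
$P$ of degree $k$. Now take $k=\lfloor d/2\rfloor$. For the Cauchy activation,
apply Lemma~\ref{lem:zeros}(b). For the $\mu$-ReLU, apply
Lemma~\ref{lem:layers}(iii) and Lemma~\ref{lem:zeros}(a). This proves the lower
bound.

\begin{theorem}\label{thm:lower}
For the Cauchy activation and for the $\mu$-ReLU, $M_v(d,L)\ge N_d^{\,L-2}$ for
all $d,L\ge2$. For the $\mu$-ReLU, the contrast can be arbitrarily large.
\end{theorem}

\medskip\noindent\textbf{The upper bound} --- The graphs of both activations
lie on conics. We keep the outputs of all neurons as unknowns, so that the
equations for critical points have bounded degree. B\'ezout counts for such
Lagrange systems are standard in polynomial optimization \cite{nie}. For the
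Cauchy activation, each equation of the network is bilinear in two consecutive
layers, and this replaces $2^d$ by $N_d$.

\begin{theorem}\label{thm:upper}
For all $d,L\ge1$,
\[
M_{\mu\text{\rm-ReLU}}(d,L)\le\big(33(L+1)\big)^d\,2^{dL},\qquad
M_{\rm Cauchy}(d,L)\le\big(25(L+1)\big)^d\,N_d^{\,L}.
\]
\end{theorem}
(Proof in Appendix~\ref{app:upper}.) The two theorems combine as follows.

\begin{corollary}
We have
\[
\boxed{\ \lim_{\min(d,L)\to\infty}
\frac{\log_2M_{\mu\text{\rm-ReLU}}(d,L)}{dL}=1,\qquad
\lim_{L\to\infty}M_{\rm Cauchy}(d,L)^{1/L}=\binom d{\lfloor d/2\rfloor}
\quad(d\ge2).\ }
\]
\end{corollary}

\section{Consequences for deep learning}\label{sec:cons}

\subsection{Softplus and ELU}

Let $\Xi_{k,m}$ be the largest number of regular zeros in $(0,\infty)^k$ of $k$
real polynomials in $k$ variables that involve at most $k+m+1$ monomials in
total. Bihan \cite{bihan} proved that $\Xi_{k,m}\ge\binom{k+m}{k}$, and El
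Hilany \cite{elhilany} that $\Xi_{2,2}\ge7$.

\begin{theorem}\label{thm:exp}
Let $v$ be Softplus or ELU. For $1\le k\le d/2$ and $L\ge2$, we have
$M_v(d,L)\ge\Xi_{k,d-k}^{\,L-2}$, with arbitrarily large contrast. In
particular $M_v(d,L)\ge N_d^{\,L-2}$.
\end{theorem}
(Proof in Appendix~\ref{app:exp}.) The growth factor therefore depends on the
signature. At width $4$ it is exactly $6$ for the Cauchy activation, and at
least $7$ for Softplus and ELU.

We prove no matching upper bound for these two activations. A bound
$M_v(d,L)\le c^{dL}$, applied with $L=3$ and $d=k+\max(k,m)$, would give
$\Xi_{k,m}\le c^{6(k+m)}$. This would answer Question 1.1 of Bihan, Santos and
Spaenlehauer \cite{bss}, which to our knowledge is open.

\subsection{Modes that carry the mass}

Theorems~\ref{thm:lower} and~\ref{thm:exp} do not control how often the modes
are sampled. Iterating a Chebyshev polynomial, the smooth counterpart of the
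tent map in \cite{telgarsky}, gives such control with about half the exponent.

\begin{theorem}\label{thm:mass}
Let $v$ be strongly admissible with $\dom v=\R$, and $C^2$ near a point where
$v''>0$. Let the input be uniform, $d,L\ge2$ and $k=\lfloor d/2\rfloor$. For
every $\varepsilon\in(0,1)$ and $R>1$, some generator has $2^{k(L-2)}$ disjoint
modes of contrast at least $R$ and total mass at least $1-\varepsilon$, each of
mass at most $(\pi/2)^k\,2^{-k(L-2)}$.
\end{theorem}
(Proof in Appendix~\ref{app:mass}.)

\subsection{Depth without width}

The hypothesis $d\ge2$ is needed for exponential growth. The following is a
form of the minimum principle for maps with negative Schwarzian derivative
\cite{singer}.

\begin{lemma}\label{lem:one}
For the four activations of Section~\ref{sec:def} and the uniform input,
$M_v(1,L)\le2$ for every $L$.
\end{lemma}
(Proof in Appendix~\ref{app:one}.)

\section{Conclusion}

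The linear count of modes in \cite{nock} can be raised to $2^{(1+o(1))dL}$
using the activation proposed there, and no further. For the Cauchy family the
growth factor is known exactly. For the $\mu$-ReLU at a fixed width, a gap of
order $\sqrt d$ per layer remains between $N_d$ and $2^d$.

These results concern representation. Our constructions use ill-conditioned
weights, do not place the modes at prescribed points, and say nothing about
training. We do not know whether the sharp exponent can be reached with the
mass spread over the modes as in Theorem~\ref{thm:mass}.

\appendix
\section*{Appendix: proofs}

\section{Proof of Lemma \ref{lem:layers}}\label{app:layers}

(i) Write $z(t)=z_1t+\dots+z_dt^d$. For $\eta>0$, give neuron
$i\in\{1,\dots,d\}$ the input $z(\eta i)$, which is linear in $z$. By Taylor's
formula, uniformly for $z$ in a compact set,
\[
v(z(\eta i))-v(0)=\sum_{n=1}^d i^n\,\eta^nJ_v(z)_n+O(\eta^{d+1}).
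\]
The matrix $(i^n)_{1\le i,n\le d}$ is invertible. Applying its inverse, then
dividing coordinate $n$ by $\eta^n$, gives $J_v(z)+O(\eta)$. As $\eta\to0$, all
inputs tend to $0$, so the product of the derivatives tends to the positive
constant $v'(0)^d$.

(ii) Give $2k$ neurons the inputs $a\pm\eta u_i$, and give the others the input
$a$. Uniformly on compact sets,
\[
\frac{v(a+\eta u_i)+v(a-\eta u_i)-2v(a)}{\eta^2v''(a)}\to u_i^2,
\]
and the product of the derivatives tends to $v'(a)^d$.

(iii) For the $\mu$-ReLU and $z<1$,
\[
j\,v\big(j(z-1)\big)=\frac{2}{\sqrt{(1-z)^2+4/j^2}+(1-z)}\to\frac1{1-z}
\qquad(j\to\infty).
\]
For Softplus, $e^jv(z-j)\to e^z$. For ELU, $e^j(v(z-j)+1)=e^z$ when $z\le j$.
In each case the functions and their first derivatives converge uniformly on
compact subsets of the domain of the limit $v_\infty$.

Take a limit layer of $v_\infty$, a ball, and a layer of $v_\infty$ that
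approximates the limit layer and its factor on that ball. The inputs of its
neurons stay in a compact subset of $\dom v_\infty$. We can thus replace
$v_\infty$ by a rescaling of $v$ with arbitrarily small error, and absorb the
rescaling into the affine maps and the constant. Letting the ball grow and the
errors tend to zero proves the claim. \qed

\section{Proof of Lemma \ref{lem:zeros}}\label{app:zeros}

We first turn limit layers into generators. Write $x=(u,x')$ with $u\in\R^k$.

\begin{lemma}\label{lem:assemble}
Let $T_1,\dots,T_{L-1}$ be composable limit layers with factors $\rho_l$, the
first defined on $\R^k$. Put $U_0=\mathrm{id}$ and $U_l=T_l\circ U_{l-1}$. Let
$A$ be an affine map into $\R^d$, and let $C\subset\X$ be compact. If
$\dom v\ne\R$, assume that $C=\X$ and that $AU_{L-1}(u)\in(\dom v)^d$ on $C$.
Then
\begin{equation}\label{eq:p}
p(x)=\frac{\Qin(x)}
{\prod_{l<L}\rho_l(U_{l-1}(u))\ \prod_{i}v'\big((AU_{L-1}(u))_i\big)}
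\end{equation}
is a uniform limit on $C$ of functions $c\,q_g$, where $c>0$ and $g$ is a
generator of depth $L$.
\end{lemma}

\begin{proof}
Let $A_{l,j}$ and $B_{l,j}$ be the affine maps that approximate $T_l$. Use as
the $L$ affine maps of the network
\[
x\mapsto A_{1,j}u,\qquad A_{l,j}\circ B_{l-1,j}\ \ (1<l<L),\qquad
A\circ B_{L-1,j}.
\]
Locally uniform convergence to continuous maps is preserved by composition.
Hence, for large $j$, the network is defined on $C$, and a constant multiple of
the right side of \eqref{eq:q} converges to $p$ uniformly on $C$.

The matrices may be singular. However, $\dom v$ is open, and for fixed $j$ the
right side of \eqref{eq:q} is continuous in the weights, uniformly on $C$. So
we can make the matrices invertible with arbitrarily small error. Take
$\Gamma=I$ and $\beta=0$.
\end{proof}

\noindent\textbf{Multiplying zeros} --- Let $H:\R^k\to\R^k$ be $C^1$, and let
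$Z$ be a finite set of regular zeros of $H$. By the inverse function theorem,
every point close enough to $0$ has $N$ preimages under $F$ at which $DF$ is
invertible. For small $\delta>0$ this applies to all points of $\delta Z$. So
$H\circ(F/\delta)$ has at least $N|Z|$ regular zeros.

Start with the identity and repeat this $L-2$ times. We obtain a composition
$H$ of $L-2$ limit layers, with regular zeros $u^1,\dots,u^K$, where
$K=N^{L-2}$. After rescaling the argument, these zeros lie in $(-1,1)^k$.

\medskip\noindent\textbf{Making peaks} --- By Lemma~\ref{lem:layers}(ii), one
more flat limit layer computes $E(u)=|H(u)|^2$. In layer $L$, give one neuron
the input $a_0+sE(u)$ and the others a constant input. We choose $a_0$ and
$s>0$ below. The function \eqref{eq:p} becomes
\[
p(x)=e^{-\kappa|x'|^2/2}\,p_0(u),\qquad p_0(u)=\frac{f(u)}{v'(a_0+sE(u))},
\]
where $f$ is continuous, positive, and independent of $a_0$ and $s$. Choose
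disjoint closed balls $D_j\subset(-1,1)^k$ centered at the $u^j$. Take them so
small that $E>0$ on $\partial D_j$ and $f\le2f(u^j)$ on $D_j$.

In case (a), fix $R>1$. Since $v$ is convex, increasing and bounded below on
$\R$, we have $v'(z)\to0$ as $z\to-\infty$. Choose $a_0<a_1$ with
$v'(a_1)\ge2R\,v'(a_0)$. Then choose $s$ so that $a_0+sE\ge a_1$ on every
$\partial D_j$. This gives $p_0(u^j)\ge R\max_{\partial D_j}p_0$.

In case (b), $f$ is constant. Choose $a_0$ with $v''(a_0)>0$, so that
$v'(z)>v'(a_0)$ for all $z>a_0$ in $\dom v$. Take $s$ so small that
$a_0+sE\in\dom v$ on $[-1,1]^k$. This gives
$p_0(u^j)>\max_{\partial D_j}p_0$.

\medskip\noindent\textbf{The modes} --- Let $S_j=D_j\times[-r,r]^{d-k}$. For
the uniform input take $r=1$. The relative boundary of $S_j$ is then
$\partial D_j\times[-1,1]^{d-k}$. For the Gaussian input choose $r$ with
$e^{r^2/2}\ge R$. Then $p\le R^{-1}\max_{S_j}p$ also holds on the additional
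boundary $D_j\times\partial[-r,r]^{d-k}$.

The $S_j$ are therefore disjoint modes of $p$, of contrast at least $R$ in case
(a). Apply Lemma~\ref{lem:assemble}, with $C=\X$ for the uniform input and
$C=\bigcup_jS_j$ for the Gaussian input. A close enough approximation keeps all
$K$ modes and changes their contrasts arbitrarily little. \qed

\section{Proof of Lemma \ref{lem:divide}}\label{app:divide}

For the Cauchy activation, $1/p_u(t)=v(u_1t+\dots+u_kt^k)$. The coefficients of
$P/p_u$ up to order $d$ are therefore affine functions of
$J_v(u,0,\dots,0)$, and they are polynomials in $u$. By
Lemma~\ref{lem:layers}(i), $F$ is a flat limit layer.

We have $F(u)=0$ if and only if $P/p_u\equiv w\pmod{t^{d+1}}$ for a polynomial
$w$ of degree at most $d-k$. Both $P$ and $p_uw$ have degree at most $d$, so
this congruence is equivalent to
\[
p_uw=P.
\]
Since $\deg P=d$, this forces $\deg p_u=k$. The zeros of $F$ are thus given by
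$p_u=\prod_{a\in I}(1-at)$, where $I$ ranges over the $k$-element subsets of
$\{1,\dots,d\}$.

Let $u$ be such a zero. Let $h$ be in the kernel of $DF(u)$, and write
$h(t)=h_1t+\dots+h_kt^k$. The derivative of $P/p_u$ in the direction $h$ is
$Ph/p_u^2=wh/p_u$. Hence $wh/p_u\equiv r\pmod{t^{d+1}}$ for a polynomial $r$ of
degree at most $d-k$. As before, the degrees force $wh=p_ur$. The roots of $P$
are simple, so $w$ and $p_u$ are coprime, and $p_u$ divides $h$. Since
$\deg h\le\deg p_u$, the polynomial $h$ is a constant multiple of $p_u$. But
$h(0)=0$ and $p_u(0)=1$, so $h=0$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We use the multihomogeneous B\'ezout theorem.

\begin{lemma}[\cite{morgan}]\label{lem:bezout}
Split $m$ variables into groups of sizes $m_1,\dots,m_r$. Consider $m$
polynomial equations, the $i$th of degree at most $e_{ij}$ in group $j$. The
number of solutions in $\mathbb C^m$ with invertible Jacobian is at most the
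coefficient of $\prod_j\alpha_j^{m_j}$ in $\prod_i\sum_je_{ij}\alpha_j$.
\end{lemma}

Put $n=dL$. Let $\theta=1$ for the $\mu$-ReLU. Let $\theta=0$ for the Cauchy
activation, and shift its argument so that $v(z)=-1/z$. In both cases
$y=v(z)$ satisfies
\[
y>0,\qquad z=\theta y-1/y,\qquad 1/v'(z)=\theta+y^{-2}.
\]

\medskip\noindent\textbf{Reduction to nondegenerate critical points} ---
Suppose $q_g$ has $K$ disjoint modes, with $K$ finite. For small $a\in\R^d$,
they are also modes of $e^{a\cdot x}q_g(x)$. So each contains a local maximum
on $\X$ of
\[
f_a(x)=\log q_g(x)+a\cdot x .
\]
Partition $\X$ into relatively open faces. There are $3^d$ for the cube and one
for $\R^d$. A local maximum is a critical point of the restriction of $f_a$ to
its face. Apply Sard's theorem to the gradient of $\log q_g$ on each face. It
lets us choose $a$ so that all critical points of all these restrictions are
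nondegenerate. It remains to count them on one face and multiply by $3^d$.

\medskip\noindent\textbf{The Lagrange system} --- Introduce
$y_0=x$ and $y_1,\dots,y_L\in\R^d$. Write $z_l=W_ly_{l-1}+b_l$ and
\begin{align*}
G_{l,i}&=y_{l,i}(\theta y_{l,i}-z_{l,i})-1
\qquad(1\le l\le L,\ 1\le i\le d),\\
\Lambda&=-\frac\kappa2|y_0|^2+a\cdot y_0
+\sum_{l\ge1,\,i}\log(\theta+y_{l,i}^{-2})
+\sum_{l\ge1,\,i}\lambda_{l,i}G_{l,i}.
\end{align*}
Along the graph $y_l=\phi_l(x)$ we have $G=0$. There, the derivative of $G$ in
$(y_1,\dots,y_L)$ is triangular, with diagonal entries
$\theta y_{l,i}+1/y_{l,i}>0$. So $G=0$ is a regular local description of the
graph, on which $\Lambda$ equals $f_a$ up to a constant.

Each critical point on the face therefore has unique multipliers
$\lambda\in\R^n$, and $(y,\lambda)$ solves the following $2n+d$ equations.
First, $G=0$. Second, for $l\ge1$, we multiply
$\partial\Lambda/\partial y_{l,i}=0$ by $y_{l,i}(1+\theta y_{l,i}^2)>0$ to get
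\begin{equation}\label{eq:stat}
y_{l,i}(1+\theta y_{l,i}^2)\Big[\lambda_{l,i}(2\theta y_{l,i}-z_{l,i})
-\sum_j\lambda_{l+1,j}\,y_{l+1,j}(W_{l+1})_{ji}\Big]=2.
\end{equation}
The sum is absent when $l=L$. Third, for each input coordinate,
\begin{equation}\label{eq:stat0}
-\kappa y_{0,i}+a_i-\sum_j\lambda_{1,j}\,y_{1,j}(W_1)_{ji}=0
\qquad\text{or}\qquad y_{0,i}=\sigma_i,
\end{equation}
according as it is free on the face or fixed there at $\sigma_i\in\{-1,1\}$.

After the fixed coordinates are eliminated, the Jacobian of this system at a
solution is the bordered Hessian of the constrained problem, up to nonzero row
factors. The constraints are regular and the critical point is nondegenerate,
so this matrix is invertible. Lemma~\ref{lem:bezout} thus bounds the number of
critical points on the face.

\medskip\noindent\textbf{The $\mu$-ReLU} --- Use two groups: $y$, of size
$n+d$, and $\lambda$, of size $n$. The $n$ equations $G=0$ have degrees
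$(2,0)$. The $n+d$ equations \eqref{eq:stat} and \eqref{eq:stat0} have degrees
at most $(4,1)$. The coefficient of $\alpha^{n+d}\omega^n$ in
$(2\alpha)^n(4\alpha+\omega)^{n+d}$ is $2^n4^d\binom{n+d}{d}$. Since
$\binom{n+d}{d}\le(e(L+1))^d$, we obtain
\[
K\le\big(12e(L+1)\big)^d\,2^{dL}.
\]

\medskip\noindent\textbf{The Cauchy activation} --- Use the groups
$y_0,\dots,y_L,\lambda$. As $\theta=0$, the polynomial $G_{l,i}$ has degree at
most one in each of $y_{l-1}$ and $y_l$. The equations \eqref{eq:stat} or
\eqref{eq:stat0} of index $l$ have degree at most one in each of
$y_{l-1},y_l,y_{l+1}$ and $\lambda$. No other group occurs in these equations.
With $\alpha_{-1}=\alpha_{L+1}=0$, we must bound the coefficient of
$\alpha_0^d\cdots\alpha_L^d\,\omega^n$ in
\[
\prod_{l=1}^L(\alpha_{l-1}+\alpha_l)^d\ \cdot\
\prod_{l=0}^L(\alpha_{l-1}+\alpha_l+\alpha_{l+1}+\omega)^d .
\]

A monomial of the first product determines the term chosen from each of its $L$
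factors. Indeed, the exponent of $\alpha_0$ determines the first term, the
exponent of $\alpha_1$ then determines the second, and so on. So each nonzero
coefficient of the first product has the form $\prod_l\binom d{k_l}$, and is at
most $N_d^{\,L}$.

In the second product, the coefficient of $\omega^n$ is a polynomial in the
$\alpha_l$. Its coefficients are nonnegative and sum to at most
$3^d\binom{n+d}{d}$. Including the factor for the faces,
\[
K\le3^d\cdot3^d\binom{n+d}{d}N_d^{\,L}\le\big(9e(L+1)\big)^dN_d^{\,L}.
\]
Finally, $12e<33$ and $9e<25$. \qed

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

Take a system in $k$ variables with at most $d+1$ monomials and $\Xi_{k,d-k}$
regular positive zeros. Divide it by one of its monomials, and substitute
$e^{u_1},\dots,e^{u_k}$ for the variables. The result is a map
$F(u)=B(\exp(Au))$, with $A:\R^k\to\R^d$ linear and $B$ affine, that has
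$\Xi_{k,d-k}$ regular zeros.

This map is a limit layer of $\exp$, with factor $\exp\sum_i(Au)_i$.
Lemma~\ref{lem:layers}(iii) and Lemma~\ref{lem:zeros}(a) give the first claim.
Bihan's bound with $k=\lfloor d/2\rfloor$ gives the second. \qed

\section{Proof of Theorem \ref{thm:mass}}\label{app:mass}

Put $m=2^{L-2}$. By Lemma~\ref{lem:layers}(ii), the map
$u\mapsto(2u_i^2-1)_{i\le k}$ is a flat limit layer. Composing $L-1$ copies
applies to each coordinate the Chebyshev polynomial $\tau$ defined by
$\tau(\cos t)=\cos(2mt)$.

The function $E=1+\tau$ is nonnegative on $[-1,1]$. It equals $2$ at the points
$\cos(\pi j/m)$, $0\le j\le m$. These points cut $[-1,1]$ into $m$ intervals of
length at most $\pi/m$, each containing a zero of $E$. Shrink them slightly to
disjoint closed intervals $I_1,\dots,I_m\subset(-1,1)$ with three properties:
each still contains its zero, $E\ge1$ at their endpoints, and their total
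length is at least $2(1-\varepsilon/k)$.

Since $v'\to0$ at $-\infty$, we can choose $a_0<a_1$ with
$v'(a_1)\ge2R\,v'(a_0)$. In layer $L$, give neuron $i\le k$ the input
$a_0+(a_1-a_0)E(u_i)$, and give the others a constant input. The function
\eqref{eq:p} is then proportional to
\[
\prod_{i=1}^k\frac1{v'\big(a_0+(a_1-a_0)E(u_i)\big)}.
\]
On each of the $m^k$ boxes $I_{j_1}\times\dots\times I_{j_k}\times[-1,1]^{d-k}$,
this product has maximum $v'(a_0)^{-k}$. On the relative boundary of the box it
is at most $v'(a_0)^{1-k}/v'(a_1)$. The boxes are thus modes of contrast at
least $2R$. By Lemma~\ref{lem:assemble}, they are modes of contrast at least
$R$ for some generator. Each has mass at most $(\pi/(2m))^k$, and their total
mass is at least $(1-\varepsilon/k)^k\ge1-\varepsilon$. \qed

\section{Proof of Lemma \ref{lem:one}}\label{app:one}

For each of the four activations, $(v')^{-1/2}$ is convex. It equals $1-z$ for
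the Cauchy activation and $\max(1,e^{-z/2})$ for ELU. In the other two cases it
equals $\sqrt{1+\psi^2}$ with $\psi$ positive and convex: $\psi=e^{-z/2}$ for
Softplus, and $\psi=(\sqrt{z^2+4}-z)/2$ for the $\mu$-ReLU.

Let $\ell$ be the chord of $(v')^{-1/2}$ over $[a,b]$. Then
\[
v(b)-v(a)\ge\int_a^b\ell^{-2}=\frac{b-a}{\ell(a)\ell(b)}.
\]
Hence $h=v$ satisfies
\begin{equation}\label{eq:cross}
(h(b)-h(a))^2\ge|h'(a)h'(b)|\,(b-a)^2\qquad\text{for all }a,b.
\end{equation}
Affine maps satisfy \eqref{eq:cross}, and the chain rule shows that it is
preserved by composition. So it holds for every generator $g$ of width one.

Here $q_g\propto1/|g'|$. Suppose a mode $S$ contains neither $-1$ nor $1$. Then
$\min S$ and $\max S$ lie in $\partial S$. So there are a point $x$ between
them and a number $c$ such that
\[
|g'(x)|<c<\min\big(|g'(\min S)|,\,|g'(\max S)|\big).
\]
Let $(a,b)$ be the maximal interval around $x$ on which $|g'|<c$. Then
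$|g'(a)|=|g'(b)|=c$ and $|g(b)-g(a)|<c(b-a)$, which contradicts
\eqref{eq:cross}. Every mode therefore contains $-1$ or $1$, so at most two
modes are pairwise disjoint. \qed

\end{document}
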